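# Exponential inequalities and complete consistency of density estimates for linear processes: projection method under a change of measure

Claude

*Autonomous unpublished manuscript*

Consider a linear process with square summable coefficients whose innovations $\eta_i$ have a finite moment of order greater than two. We attach to it a sequence $\Lambda_n$, given by a variational formula in the coefficients and the tail of $\eta_1$. Smooth bounded functions of the process satisfy Hoeffding's inequality with the sample size $n$ replaced by $n/\Lambda_n$, and when $\Lambda_n$ is unbounded its order cannot be reduced. If, in addition, $\eta_1$ has a density and the bandwidths satisfy $b_n\to0$ and $nb_n\to\infty$, then the logarithm of the probability that the $\mathcal L^1$ error of the kernel density estimate exceeds a fixed $\varepsilon\in(0,2)$ has exact order $-n/\Lambda_n$. Under the same assumptions we find necessary and sufficient conditions for exponential and for complete consistency. For coefficients of exact order $i^{-\beta}$, the latter holds if and only if $\mathbb E|\eta_1|^{2/\beta}<\infty$. A large deviation principle is proved for regularly varying long-memory coefficients and sufficiently light tails.

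**Keywords:** Complete convergence; Hoeffding inequality; Kernel density estimators; Large deviations; Linear process; Long- and short-range dependence

## 1. Introduction

Let $X_1,\dots,X_n$ be consecutive values of the linear process

$$X_t=\sum_{i=0}^\infty c_i\eta_{t-i},\tag{1}$$

where the $\eta_i$ are i.i.d. The following assumptions are in force throughout:

$$c_0=1,\quad \|c\|^2:=\sum_i c_i^2<\infty,\quad \mathbb E\eta_1=0,\quad \mathbb E\eta_1^2=1,\quad \mathbb E|\eta_1|^r<\infty\ \text{ for some } r>2.$$

We put $c_i=0$ for $i<0$, so that $X$ is the convolution $c\star\eta$. If $\eta_1$ has a density $f_1$, then $X_1$ has a density $f$. Its kernel estimate and the error of this estimate are

$$\hat f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{b_n}\Big),\qquad J_n=\int|\hat f_n(x)-f(x)|\,dx.$$

We always assume that $K$ is integrable, $\int K=1$, $b_n\to0$ and $nb_n\to\infty$. The estimate is *completely consistent* if $P(J_n>\varepsilon)$ is summable for every $\varepsilon>0$. It is *exponentially consistent* if these probabilities decay exponentially in $n$.

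For independent data, Devroye [1] proved that weak, strong, complete and exponential consistency are equivalent. For linear processes, the effect of dependence on mean integrated squared error and on limit laws is described in refs [2, 3]. Bryk and Mielniczuk [4] showed that, for Lipschitz $f_1$ and under mild conditions on $K$ and $b_n$, even strong pointwise consistency requires no decay rate of $(c_i)$. They obtained complete convergence for the two leading terms of an expansion of the estimate. For the second term they assumed $\mathbb E\eta_1^4<\infty$ and $c_i=L(i)i^{-\beta}$, with $L$ slowly varying and $\beta>3/4$. Thus arbitrarily strong dependence is compatible with consistency, and one has to ask how much more likely it makes a gross error, and when Devroye's equivalence breaks down.

The answer is expressed by one sequence. Let $T(x)=-\log P(|\eta_1|\ge|x|)\in[0,\infty]$ and

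$$\ell(x)=\begin{cases}x^2,&|x|\le4,\\ T(x),&|x|>4.\end{cases}$$

For sequences $v$ and $h$, write $\ell(v)=\sum_j\ell(v_j)$ and $\rho_n(h)=\sum_{t=1}^n\min(1,h_t^2)$. Define

$$\Lambda_n=\sup_v\frac{\rho_n(c\star v)}{\ell(v)},\tag{2}$$

where $v$ runs through all non-zero, finitely supported real sequences. The denominator is the logarithmic price of a perturbation $v$ of the innovations, and the numerator counts the observations which it displaces.

We prove that $n/\Lambda_n$ is the effective sample size in Hoeffding's inequality for smooth bounded functions (Theorem 1). When $f_1$ exists,

$$-\log P(J_n>\varepsilon)\asymp n/\Lambda_n,\qquad 0<\varepsilon<2,$$

with constants that may depend on $\varepsilon$, $K$ and the process (Theorem 2). For instance, if $T(x)\asymp x^p$ with $0<p<2$, exponential consistency is equivalent to a weak type $(p,p)$ inequality for the filter. Still assuming that $f_1$ exists, we characterize complete consistency (Theorem 3). For hyperbolic long memory and light enough tails, we also identify the rate function of large deviations (Theorem 4).

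The upper bounds come from applying the projection method of refs [4, 5] after conditioning on the rare event in question. Under the conditional law, the innovations split into outliers, a predictable drift and martingale differences; this is explained in section 2. Studying the conditional law through its relative entropy is Marton's idea [6], and it also underlies the approach to large deviations in ref. [7]. Cost functions similar to $\ell$ appear in the work of Gluskin and Kwapień [8] on linear forms. For the lower bounds we plant many random translates of a nearly extremal sequence in equation (2).

Earlier results of this kind restrict the dependence or the distribution. Lei and Wu [9] proved large deviations in $\mathcal L^1$ for uniformly ergodic Markov processes. Concentration inequalities are known under summability or contraction conditions [10–12]. For Gaussian innovations, Theorem 1(a) follows from Gaussian concentration. Closest to our setting are Chen and Wu [13], who bound tails of empirical processes when the coefficients decay at a polynomial rate. If both coefficients and tails are of polynomial order, their bounds are finer than Theorem 2, which then says only that the probability decays polynomially. For partial sums of linear processes, complete convergence was studied in ref. [14] and large deviations under long memory in ref. [15]. The form of Theorem 4 follows that found by Bolthausen and Deuschel [16] for Gaussian fields. We know of no earlier two-sided bounds, or necessary and sufficient conditions, covering all square summable coefficients and all innovation densities with a moment above two. Innovations with only two moments are not treated here.

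## 2. Projection method under a change of measure

We first separate the two mechanisms contained in equation (2). Let $\lambda_n$ be the largest eigenvalue of the covariance matrix of $(X_1,\dots,X_n)$. Equivalently,

$$\lambda_n=\sup_{\|v\|=1}\sum_{t=1}^n(c\star v)_t^2,$$

where $\|\cdot\|$ is the $l^2$-norm. Call a finitely supported $v$ an *outlier pattern* if all its non-zero terms exceed 4 in absolute value. Let $\alpha_n$ be the supremum in equation (2) restricted to outlier patterns. The function $\rho_n^{1/2}$ is subadditive, so splitting $v$ into its small and large terms gives

$$1\le\max(\lambda_n,\alpha_n)\le\Lambda_n\le2\max(\lambda_n,\alpha_n).\tag{3}$$

All three sequences are non-decreasing.

Moreover, $\Lambda_n=o(n)$. Indeed, $r_X(k):=\mathrm{Cov}(X_0,X_k)\to0$, so $\lambda_n\le\sum_{|k|<n}|r_X(k)|=o(n)$. Chebyshev's inequality gives $T(x)\ge2\log|x|$, which exceeds 2 for $|x|>4$. Hence an outlier pattern with $\ell(v)\le\frac12\log n$ has at most $\log n$ non-zero terms, each bounded by $n^{1/4}$. For such a pattern $\rho_n(c\star v)\le\|c\|^2n^{1/2}\log^2n$. As $\rho_n\le n$ always, $\alpha_n=\mathcal O(n/\log n)$.

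Write $c^{(j)}=(c_{t-j})_t$ and $s_j=\sum_{t=1}^nc_{t-j}^2$. Then

$$s_j\le\min(\|c\|^2,\Lambda_n),\qquad \sum_js_j=n\|c\|^2,\qquad \rho_n(xc^{(j)})\le\Lambda_n\ell(x).\tag{4}$$

Let $\nu$ be the law of $\eta_1$. Let $Q$ be a law of $(\eta_j)_{j\le n}$ with finite relative entropy $H$ with respect to $P$. The main example is $Q=P(\cdot\,|B)$, for which $H=-\log P(B)$. In general, the data processing inequality gives, for every event $B$,

$$Q(B)\log\frac1{P(B)}\le H+\log2.\tag{5}$$

We reveal the innovations in the order $\eta_n,\eta_{n-1},\dots$ and put $\mathcal G_j=\sigma(\eta_j,\dots,\eta_n)$. Let $q_j$ be the density, with respect to $\nu$, of the conditional $Q$-law of $\eta_j$ given $\mathcal G_{j+1}$. With $\Phi(q)=q\log q-q+1$, the chain rule for entropy reads

$$\sum_{j\le n}\mathbb E_QH_j=H,\qquad H_j:=\int\Phi(q_j)\,d\nu.$$

Put $r'=(r+2)/2$ and $\theta=(r-r')/(4r)$. Consider the set of large values which $Q$ favours strongly,

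$$O_j=\{x:\ |x|>4,\ q_j(x)>e^{2+\theta T(x)}\}.$$

The basic decomposition is

$$\eta_j=v_j+m_j+\zeta_j,\qquad v_j=\eta_jI\{\eta_j\in O_j\},\qquad m_j=\mathbb E_Q(\eta_j-v_j\,|\,\mathcal G_{j+1}).\tag{6}$$

By construction, $\zeta_n,\zeta_{n-1},\dots$ are martingale differences under $Q$.

Two estimates for $\bar q_j=q_jI_{O_j^c}$ will be used. Recall the inequality $3(q-1)^2\le2(q+2)\Phi(q)$ from the usual proof of Pinsker's inequality [17]. As $\Phi(q_j)\ge1$ on $O_j$, we have $3(\bar q_j-1)^2\le2(\bar q_j+2)\Phi(q_j)$ everywhere. By the Cauchy inequality, for any measurable $R$,

$$\Big(\int|R|\,|\bar q_j-1|\,d\nu\Big)^2\le2H_j\int R^2\,\frac{\bar q_j+2}3\,d\nu.\tag{7}$$

Next, $P(e^{-T(\eta_1)}\le u)\le u$, so $\mathbb Ee^{T(\eta_1)/2}\le2$. Hölder's inequality then gives $\mathbb E|\eta_1|^{r'}e^{2\theta T(\eta_1)}<\infty$. Since $\bar q_j(x)\le e^{2+\theta T(x)}$ for $|x|>4$,

$$\int\big(|x|^{r'}+x^2\ell(x)\big)(\bar q_j+2)\,d\nu\le C,\tag{8}$$

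where $C$ depends only on $r$ and $\mathbb E|\eta_1|^r$.

For lower bounds we need laws with a prescribed drift. Fix a bounded function $\psi$ with $\mathbb E\psi(\eta_1)=0$ and $\mathbb E\eta_1\psi(\eta_1)=1$. A centred and rescaled truncation of the identity will do, and $\mathbb E\psi^2(\eta_1)$ can then be made arbitrarily close to 1. For a finitely supported $V$ with $\|V\|_\infty\|\psi\|_\infty\le1$, let $Q_V$ be the product law with $q_j=1+V_j\psi$. As $q_j\le2$, under $Q_V$ we have

$$v=0,\qquad m=V,\qquad H=\big(\tfrac12\mathbb E\psi^2(\eta_1)+o(1)\big)\|V\|^2\quad\text{as }\|V\|_\infty\to0.\tag{9}$$

## 3. Exponential and complete consistency of kernel density estimates

Below, $C$ denotes positive constants which do not depend on $n$. The first theorem does not require the innovations to have a density.

**THEOREM 1**

(a) *There is a constant $C$, depending only on $r$, $\mathbb E|\eta_1|^r$ and $\|c\|$, with the following property. If $g_1,\dots,g_n\in\mathcal C^2(\mathbb R)$ and $|g_t|,|g_t'|,|g_t''|\le1$, then for all $n\ge1$ and $\varepsilon>0$*

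$$P\Big(\sum_{t=1}^n\big(g_t(X_t)-\mathbb Eg_t(X_t)\big)\ge n\varepsilon\Big)\le\exp\Big(-\frac{n\varepsilon^2}{C\Lambda_n}\Big).\tag{10}$$

(b) *Suppose that $\Lambda_n\to\infty$. For all $M,\delta>0$ there is $C$ such that, for large $n$,*

$$P\big(\#\{1\le t\le n:|X_t|\le M\}\le\delta n\big)\ge\exp(-Cn/\Lambda_n).$$

Take for $-g_t$ a smooth bump supported in $[-M,M]$, with $M$ large. Part (b) then shows that an unbounded $\Lambda_n$ cannot be replaced in equation (10) by $o(\Lambda_n)$, even along a subsequence. In particular, equation (10) holds with a constant in place of $\Lambda_n$ if and only if $\sup_n\Lambda_n<\infty$.

**COROLLARY 1** *Assume that $f_1$ exists and is twice continuously differentiable.*

(a) *If $f_1'$ and $f_1''$ are integrable, then equation (10) holds for all measurable $|g_t|\le1$, with a factor 2 on the right and with $C$ depending also on $f_1$.*

(b) *If $f_1,f_1',f_1''$ and $K$ are bounded, then for all $x$, $n$ and $0<\varepsilon\le1$*

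$$P\big(|\hat f_n(x)-\mathbb E\hat f_n(x)|>\varepsilon\big)\le4\exp\Big(-\frac{\varepsilon^2}C\min\Big(nb_n,\frac n{\Lambda_n}\Big)\Big).$$

No smoothness is needed for the $\mathcal L^1$ error.

**THEOREM 2** *Assume that $f_1$ exists. Then $J_n\to0$ a.s., and for every $0<\varepsilon<2$ there is $C$ such that, for large $n$,*

$$\exp\Big(-\frac{Cn}{\Lambda_n}\Big)\le P(J_n>\varepsilon)\le\exp\Big(-\frac n{C\Lambda_n}\Big).$$

*Thus $\hat f_n$ is exponentially consistent if and only if $\sup_n\Lambda_n<\infty$.*

**COROLLARY 2** *Assume that $f_1$ exists and let $0<\varepsilon<2$. Conditions on $T(x)$ refer to $x\to\infty$.*

(a) *If $\liminf T(x)/x^2>0$, then $-\log P(J_n>\varepsilon)\asymp n/\lambda_n$. Exponential consistency holds if and only if the spectral density is essentially bounded.*

(b) *If $T(x)\asymp x^p$ with $0<p<2$, then exponential consistency holds if and only if the filter is of weak type $(p,p)$. This means that, for some $C$ and all finitely supported $v$,*

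$$\#\{t\in\mathbb Z:|(c\star v)_t|\ge1\}\le C\sum_j|v_j|^p.$$

(c) *If $T(x)\asymp x^p$ with $p>0$, and $c_i\asymp i^{-\beta}$ for $i\ge1$ with $\beta>1/2$, $\beta\ne1$, then*

$$-\log P(J_n>\varepsilon)\asymp n^{\min(1,\,2\beta-1,\,p\beta)}.$$

(d) *If $c_i$ decays geometrically, then $\hat f_n$ is exponentially consistent.*

By part (c), exponential consistency can fail for a short-range dependent process with all moments finite.

Complete consistency depends on the constant in front of $\log n$, so it cannot be read off from Theorem 2. Define

$$\Pi_n(\delta)=\sum_jP\big(\rho_n(\eta_jc^{(j)})>\delta n\big).$$

This is the expected number of innovations which, acting alone, displace a fixed fraction of the sample.

**THEOREM 3** *Assume that $f_1$ exists. Then $\hat f_n$ is completely consistent if and only if both of the following conditions hold:*

$$\lambda_n=o(n/\log n),\tag{11}$$

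$$\sum_{n=1}^\infty\Pi_n(\delta)<\infty\quad\text{for every }\delta>0.\tag{12}$$

*If, in addition, $f_1$ is Lipschitz, $K$ is bounded and $nb_n/\log n\to\infty$, then the same pair of conditions is necessary and sufficient for $\hat f_n(x)\to f(x)$ completely at every $x$.*

Condition (11) holds when $r_X(k)=o(1/\log k)$. For non-increasing covariances the two are equivalent, because then $\lambda_n\ge nr_X(n)$.

**COROLLARY 3** *Assume that $f_1$ exists.*

(a) *If $\sum|c_i|<\infty$, then $\hat f_n$ is completely consistent.*

(b) *If $\mathbb E\eta_1^4<\infty$, then $\hat f_n$ is completely consistent if and only if condition (11) holds.*

(c) *If $|c_i|\asymp i^{-\beta}$ for $i\ge1$ with $\beta>1/2$, then $\hat f_n$ is completely consistent if and only if $\mathbb E|\eta_1|^{2/\beta}<\infty$.*

In particular, the exponent $3/4$ in ref. [4] is not a threshold for complete convergence.

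The last result describes what the estimate looks like when it fails under long memory. For $1/2<\beta<1$ and $w\in\mathcal L^2(-\infty,1]$, put

$$\mathcal Iw(y)=\int_{-\infty}^y(y-z)^{-\beta}w(z)\,dz,\qquad f^w(x)=\int_0^1f\big(x-\mathcal Iw(y)\big)\,dy.$$

For $g\in\mathcal L^1(\mathbb R)$, let $I(g)=\inf\{\frac12\|w\|_2^2:f^w=g\}$, with $\inf\emptyset=\infty$.

**THEOREM 4** *Assume that $f_1$ exists and that $c_i=L(i)i^{-\beta}$ for $i\ge1$, where $1/2<\beta<1$ and $L>0$ is slowly varying. Assume also that $\mathbb E\exp(|\eta_1|^p)<\infty$ for some $p>2-1/\beta$. Put $a_n=n^{2\beta-1}/L^2(n)$. Then $I$ has compact level sets, and for every Borel set $A\subset\mathcal L^1(\mathbb R)$*

$$-\inf_{\operatorname{int}A}I\le\liminf_n\frac{\log P(\hat f_n\in A)}{a_n}\le\limsup_n\frac{\log P(\hat f_n\in A)}{a_n}\le-\inf_{\operatorname{cl}A}I.$$

At this speed, the only wrong densities which the estimate can approach are location mixtures of $f$. They arise from a slowly changing displacement of the whole sample.

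## 4. Proofs

Four lemmas are needed; they are proved after the main results. Lemma 1 controls the three parts of decomposition (6), and Lemma 2 removes the bandwidth. Lemmas 3 and 4 produce the lower bounds associated with $\lambda_n$ and $\alpha_n$, respectively.

**LEMMA 1** *Let $H<\infty$ and $\gamma=1/2-1/r'$. With $C$ depending only on $r$ and $\mathbb E|\eta_1|^r$, the following hold.*

(a) *$v$ is a.s. an outlier pattern, and $\mathbb E_Q\ell(v)\le H/\theta$.*

(b) *$|m_j|\le C$ and $m_j^2\le2H_j\big(1+C\min(1,H_j)^\gamma\big)$. In particular, $\mathbb E_Q\|m\|^2\le CH$.*

(c) *On an extension of the probability space there are variables $\eta_j'$, i.i.d. with law $\nu$ under $Q$, such that $e=\zeta-\eta'$ satisfies, for every square summable $(c_i)_{i\ge0}$,*

$$\mathbb E_Q\sum_{t=1}^n(c\star e)_t^2\le C\|c\|^2\,n\,(H/n)^\gamma.$$

Let $\mathcal F_t=\sigma(\dots,\eta_{t-1},\eta_t)$ and $Y_t=X_t-\eta_t$. Then $Y=c^\circ\star\eta$, where $c^\circ$ is $c$ with $c_0$ replaced by 0. Since $\rho_n(v)\le\ell(v)$, the quantities $\Lambda_n$ and $\lambda_n$ computed for $c^\circ$ are at most four times those for $c$. When $f_1$ exists, the average of the conditional densities of $X_t$ given $\mathcal F_{t-1}$ is

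$$\bar f_n(x)=\frac1n\sum_{t=1}^nf_1(x-Y_t).$$

**LEMMA 2** *Assume that $f_1$ exists. Let $\mathcal D$ be a set of densities compact in $\mathcal L^1$, and let $\varepsilon>0$. There are $\delta>0$ and events $E_n$ such that, for large $n$, $P(E_n)\le e^{-\delta n}$ and outside $E_n$*

$$\|\hat f_n-g\|_1\le\varepsilon+3\|K\|_1\|\bar f_n-g\|_1\qquad\text{for all }g\in\mathcal D.$$

**LEMMA 3** *Let $\delta>0$ and let $n$ run through a sequence along which $\lambda_n\to\infty$. For large $n$ there is a finitely supported $V$ such that*

$$\|V\|_\infty\le\lambda_n^{-1/4},\qquad\|V\|^2\le8n/\lambda_n,\qquad\#\{1\le t\le n:|(c\star V)_t|\le\delta\}\le6\delta n.$$

**LEMMA 4** *Let $M,\delta>0$. There is $C$ such that, whenever $\alpha_n$ is sufficiently large,*

$$P\big(\#\{1\le t\le n:|X_t|\le M\}\le\delta n\big)\ge\tfrac12\exp(-Cn/\alpha_n).$$

*Proof of Theorem 1(a)* The argument does not use $c_0=1$, so it applies to $Y$ as well. Let $S=\sum_tg_t(X_t)$, let $B$ be the event in equation (10), and suppose that $P(B)>0$. Take $Q=P(\cdot\,|B)$. Since $n\varepsilon\le\mathbb E_QS-\mathbb ES$ and $H=-\log P(B)$, it suffices to prove

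$$\mathbb E_QS-\mathbb ES\le C(n\Lambda_nH)^{1/2}.\tag{13}$$

We have $X=c\star v+c\star m+c\star\zeta$. All the series converge $Q$-a.s., by Lemma 1 and because $\mathbb E_Q\zeta_j^2\le C$. Using $|g_t(x)-g_t(y)|\le2\min(1,|x-y|)$ and Lemma 1(a), (b), we obtain

$$\mathbb E_Q\Big|S-\sum_tg_t((c\star\zeta)_t)\Big|\le2n^{1/2}\,\mathbb E_Q\big[(\alpha_n\ell(v))^{1/2}+\lambda_n^{1/2}\|m\|\big]\le C(n\Lambda_nH)^{1/2}.\tag{14}$$

We now replace the $\zeta_j$, one at a time, by i.i.d. variables $\eta_j^*$ with law $\nu$, independent of everything else. For $j\le n$ put

$$y_t=\sum_{i>j}c_{t-i}\zeta_i+\sum_{i<j}c_{t-i}\eta_i^*,\qquad R_j(x)=\sum_{t=1}^n\big[g_t(y_t+c_{t-j}x)-g_t(y_t)-g_t'(y_t)c_{t-j}x\big].$$

Let $\mathbb E_j$ denote conditional expectation given $\mathcal G_{j+1}$ and $(\eta_i^*)_{i<j}$. We have $\mathbb E_j\zeta_j=\mathbb E_j\eta_j^*=0$, and $y_t\to(c\star\zeta)_t$ in $\mathcal L^2$ as $j\to-\infty$. Telescoping therefore gives

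$$\mathbb E_Q\sum_tg_t((c\star\zeta)_t)-\mathbb ES=\sum_{j\le n}\mathbb E_Q\big[R_j(\zeta_j)-R_j(\eta_j^*)\big].\tag{15}$$

By Taylor's formula, the Cauchy inequality and equation (4),

$$|R_j(x)|\le2\sum_{t=1}^n|c_{t-j}x|\min(1,|c_{t-j}x|)\le2\big(s_j\Lambda_nx^2\ell(x)\big)^{1/2},\qquad|R_j'(x)|\le s_j|x|.$$

As $R_j(0)=0$, the first bound together with equations (7) and (8) yields

$$\big|\mathbb E_j[R_j(\eta_j-v_j)-R_j(\eta_j^*)]\big|=\Big|\int R_j\,(\bar q_j-1)\,d\nu\Big|\le C(s_j\Lambda_nH_j)^{1/2}.$$

The second bound and Lemma 1(b) yield

$$\mathbb E_j|R_j(\zeta_j)-R_j(\eta_j-v_j)|\le Cs_j|m_j|\le C(s_j\Lambda_nH_j)^{1/2}.$$

Thus the sum in equation (15) is at most $C\sum_j(s_j\Lambda_n\mathbb E_QH_j)^{1/2}\le C\|c\|(n\Lambda_nH)^{1/2}$. Together with equation (14), this proves equation (13). ■

*Proof of Theorem 1(b)* For those $n$ with $\alpha_n\ge\lambda_n$, apply Lemma 4. For the remaining $n$, take $V$ from Lemma 3 with $\delta'=\delta/14$ in place of $\delta$, and let $Q=Q_{kV}$ for a large constant $k$.

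Under $Q$, the variable $X_t$ has mean $k(c\star V)_t$ and variance at most $2\|c\|^2$. By Chebyshev's inequality, we can choose $k$ so that $Q(|X_t|\le M)\le\delta'$ whenever $|(c\star V)_t|>\delta'$. The expected number of $t$ with $|X_t|\le M$ is then at most $7\delta'n$. So the event in question has $Q$-probability at least $1/2$. Since $H\le Cn/\lambda_n$ by equation (9), inequality (5) applies. In both cases the claim follows from equation (3), constant factors being absorbed because $n/\Lambda_n\to\infty$. ■

*Proof of Corollary 1* In (a), $\mathbb E(g_t(X_t)|\mathcal F_{t-1})=G_t(Y_t)$, where $G_t(y)=\int g_t(x)f_1(x-y)\,dx$. The functions $G_t$ and their first two derivatives are uniformly bounded. Apply Theorem 1(a) to $\sum G_t(Y_t)$, and the Azuma–Hoeffding inequality to $\sum(g_t(X_t)-G_t(Y_t))$.

In (b), do the same with $G(y)=\int K(u)f_1(x-y-b_nu)\,du$. The martingale differences and their conditional variances are now bounded by $C/b_n$, and Freedman's inequality [18] replaces that of Azuma and Hoeffding. ■

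*Proof of Theorem 2* The map $\chi\mapsto f_1\star\chi$ is continuous from probability measures, with the weak topology, to $\mathcal L^1$. For bounded continuous $f_1$ this is Scheffé's lemma, and the general case follows by approximation in $\mathcal L^1$. Hence for each $\varepsilon'>0$ there are $\delta>0$ and finitely many functions $g_1,\dots,g_k$ as in Theorem 1(a) such that

$$\max_{i\le k}\Big|\frac1n\sum_{t=1}^ng_i(Y_t)-\mathbb Eg_i(Y_1)\Big|\le\delta\quad\Longrightarrow\quad\|\bar f_n-f\|_1\le\varepsilon'.\tag{16}$$

Apply Lemma 2 with $\mathcal D=\{f\}$. The ergodic theorem and the Borel–Cantelli lemma then give $J_n\to0$ a.s., and Theorem 1(a) gives the upper bound.

For the lower bound, note that $J_n\ge2\int_A(f-\hat f_n)$ for every Borel set $A$. Suppose first that $\Lambda_n\to\infty$, and let $A=[1-M,M-1]$. On the event of Theorem 1(b), $\int_A|\hat f_n|\le\delta\|K\|_1+o(1)$. Thus $J_n>\varepsilon$ on this event if $M$ is large and $\delta$ is small.

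Suppose now that $\Lambda_n$ is bounded. Let $B=\bigcup_{k\in\mathbb Z}[kh,(k+\delta)h]$, and let $A$ be the set of points at distance at least $\delta h$ from $B$. Since $\eta_1$ and $X_1$ have densities, the fractional parts of $\eta_1/h$ and $X_1/h$ tend to the uniform law in total variation as $h\to0$. Fix $h$ so small that $\int_Af\ge1-4\delta$ and $P(\eta_1+y\in B)\ge\delta/2$ for all $y$. By successive conditioning, $X_1,\dots,X_n$ all lie in $B$ with probability at least $(\delta/2)^n$. On that event $\int_A|\hat f_n|=o(1)$, so $J_n>\varepsilon$ if $\delta$ is small. ■

*Proof of Corollary 2* Let $\hat c(\omega)=\sum_kc_ke^{-ik\omega}$. Then $\lambda_n$ increases to $\operatorname{ess\,sup}|\hat c|^2$. In (a), $\ell(x)\ge x^2/C$, so $\Lambda_n\asymp\lambda_n$.

In (b), $\ell(x)\asymp\min(x^2,|x|^p)$. If $\Lambda_n$ is bounded, translation invariance gives the weak type inequality. Conversely, that inequality and homogeneity give

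$$\rho_n(c\star v)\le\int_0^12u\,\#\{t:|(c\star v)_t|\ge u\}\,du\le C\sum_j|v_j|^p,$$

so $\alpha_n$ is bounded. To bound $\lambda_n$, take $v_j=e^{ij\omega}I\{1\le j\le N\}$. Then $N^{-1}\|c\star v-\hat c(\omega)v\|^2$ is a Fejér mean of $|\hat c-\hat c(\omega)|^2$ at $\omega$, which tends to 0 for almost every $\omega$. For such $\omega$ and large $N$, at least $N/2$ indices satisfy $|(c\star v)_t|\ge|\hat c(\omega)|/2$. The weak type inequality, applied to the real and imaginary parts of $v$, gives $|\hat c(\omega)|\le C$.

For (c) and (d) we use

$$\rho_n(c\star v)\le\sum_j\sum_{t=1}^n\min(1,|c_{t-j}v_j|).\tag{17}$$

Let $x=|v_j|>4$. In (d) the inner sum is at most $C\log x\le CT(x)$, and $\lambda_n$ is bounded. This proves (d).

In (c), $\lambda_n$ lies between $n^{-1}\mathrm{Var}(X_1+\dots+X_n)$ and $\sum_{|k|<n}r_X(k)$, so $\lambda_n\asymp n^{\max(0,2-2\beta)}$. The inner sum in equation (17) is at most $C\min(n,x^{1/\beta})$ for $\beta>1$, and at most $Cn\min(1,xn^{-\beta})$ for $\beta<1$. In both cases it is at most $C\max(\lambda_n,n^{1-p\beta})x^p$. On the other hand, a single outlier $v_0=n^\beta$ shows that $\alpha_n\ge n^{1-p\beta}/C$. Hence $\Lambda_n\asymp\max(\lambda_n,n^{1-p\beta})$. ■

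The proofs of Theorems 3 and 4 use the distance

$$d(\chi,\chi')=\int_0^\infty|\hat\chi(u)-\hat\chi'(u)|e^{-u}\,du,$$

where hats denote characteristic functions. It metrizes weak convergence of probability measures. For a sequence $x$, let $\mu[x]$ be the empirical measure of $x_1,\dots,x_n$. Then

$$d(\mu[x],\mu[y])\le2\big(\rho_n(x-y)/n\big)^{1/2}.\tag{18}$$

Let $\mu$ and $\phi$ be the law and the characteristic function of $X_1$. Truncating the series (1) shows that $\mathrm{Cov}(e^{iuX_0},e^{iuX_k})\to0$ as $k\to\infty$. Hence, for each $u$,

$$\sup_{|z_1|,\dots,|z_n|\le1}\mathbb E\Big|\frac1n\sum_{t=1}^nz_t\big(e^{iuX_t}-\phi(u)\big)\Big|^2\to0,\tag{19}$$

where the $z_t$ are complex numbers. The same is true for $Y$.

*Proof of Theorem 3* **Sufficiency.** We show that $\|\bar f_n-f\|_1\to0$ completely, which is enough by Lemma 2. In view of equation (16), fix one function $g$ as in Theorem 1(a), and fix $\varepsilon>0$. Choose $\delta$ with $8\delta^{1/2}/\theta<\varepsilon$. Let $B_n$ be the event that

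$$\Big|\frac1n\sum_{t=1}^ng(Y_t)-\mathbb Eg(Y_1)\Big|>\varepsilon\quad\text{and}\quad\rho_n(\eta_jc^{(j)})\le\delta n\ \text{ for all }j.$$

By condition (12), it suffices to show that $P(B_n)\le n^{-2}$ for large $n$.

Suppose that this fails along a subsequence, and take $Q=P(\cdot\,|B_n)$. Then $H\le2\log n$. With $Y'=c^\circ\star\eta'$, we have $Y-Y'=c^\circ\star(v+m+e)$. By Lemma 1(b), (c) and condition (11), both $\rho_n(c^\circ\star m)$ and $\rho_n(c^\circ\star e)$ have expectation $o(n)$.

The terms of $v$ not exceeding $n^{1/4}$ in absolute value contribute at most $\|c\|n^{1/4}\ell(v)$ to $\rho_n^{1/2}(c^\circ\star v)$. This has expectation $o(n^{1/2})$. Each of the other terms has $\ell(v_j)\ge\frac12\log n$, so their expected number is at most $4/\theta$. On $B_n$, each of them contributes at most $(\delta n)^{1/2}$.

Since $Y'$ has the original law of $Y$, the ergodic theorem now gives

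$$\varepsilon\le\mathbb E_Q\Big|\frac1n\sum_{t=1}^ng(Y_t')-\mathbb Eg(Y_1)\Big|+2n^{-1/2}\mathbb E_Q\rho_n^{1/2}(Y-Y')\le\frac{8\delta^{1/2}}\theta+o(1).$$

This contradicts the choice of $\delta$.

**Necessity.** Taking Fourier transforms shows that $d(\mu[X],\mu)\le J_n+o(1)$, with a non-random $o(1)$. As $|\phi|\ge1/2$ near 0, there is $\kappa>0$ such that

$$\int_0^\infty|\phi(u)|(1-\cos ux)e^{-u}\,du\ge\kappa\min(1,x^2)\qquad\text{for all }x.$$

Applying equation (19) with $z_t=e^{iuh_t}$, we obtain, uniformly in non-random $h$,

$$d(\mu[X+h],\mu)\ge\kappa\rho_n(h)/n-o_P(1).\tag{20}$$

We first derive condition (12). Let $A_j=\{\rho_n(\eta_jc^{(j)})>\delta n\}$. These events are independent, and $A_j\subset\{s_j\eta_j^2>\delta n\}$. By equation (4),

$$\Pi_n(\delta)\le\frac{\|c\|^2}\delta\,\mathbb E\eta_1^2I\{\|c\|^2\eta_1^2>\delta n\}\to0.\tag{21}$$

Given $\eta_j=x$, the process has the law of $X'+xc^{(j)}-\eta_j'c^{(j)}$, where $X'=c\star\eta'$ is an unconditioned copy. The last term is negligible in equation (18), because $\mathbb E\rho_n(\eta_j'c^{(j)})\le\|c\|^2$. So equation (20) gives $P(J_n>\kappa\delta/2\,|A_j)\ge1/2$ for large $n$, uniformly over $j$ with $P(A_j)>0$. By the Bonferroni inequality, for large $n$,

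$$P(J_n>\kappa\delta/2)\ge\tfrac12\Pi_n(\delta)-\tfrac12\Pi_n(\delta)^2\ge\tfrac14\Pi_n(\delta).$$

Hence complete consistency implies condition (12).

Suppose next that condition (11) fails. By monotonicity of $\lambda_n$, there is $a>0$ such that $\lambda_n\ge an/\log n$ throughout infinitely many blocks $N\le n\le2N$. For $n$ in these blocks, take $V$ from Lemma 3 with $\delta=1/12$. Let $Q=Q_{kV}$, with a constant $k\in(0,1)$ so small that $H\le\frac14\log n$ for large $n$.

By equation (9), $X=c\star\eta'+h+c\star e$, where $h=k\,c\star V$ is non-random and $\rho_n(h)\ge k^2n/288$. Lemma 1(c) and equations (18) and (20) give $Q(J_n>\varepsilon)\to1$ for $\varepsilon=\kappa k^2/600$. By equation (5), $P(J_n>\varepsilon)\ge n^{-1/2}$ for all large $n$ in the blocks. These probabilities are not summable.

**Pointwise convergence.** We have also shown that conditions (11) and (12) together are equivalent to complete convergence of $\|\bar f_n-f\|_1$. Under the additional assumptions, $\hat f_n(x)-K_{b_n}\star\bar f_n(x)\to0$ completely, where $K_b=b^{-1}K(\cdot/b)$. This follows from Freedman's inequality, as in Lemma 2 of ref. [4]. The densities $\bar f_n$ are uniformly bounded and uniformly Lipschitz, so $\|K_{b_n}\star\bar f_n-\bar f_n\|_\infty$ is bounded by a non-random null sequence.

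For such densities, small $\mathcal L^1$ distance from $f$ implies small uniform distance. Conversely, closeness to $f$ on a sufficiently long and fine finite grid implies small $\mathcal L^1$ distance. This proves the last assertion. ■

*Proof of Corollary 3* Summing equation (21) over $n$ gives (b).

In (a), $\lambda_n$ is bounded and $\rho_n(xc^{(j)})\le|x|\sum_{t=1}^n|c_{t-j}|$. Reasoning as in equation (21) gives $\Pi_n(\delta)\le C\,\mathbb E|\eta_1|I\{C|\eta_1|>n\}$, which is summable.

In (c), the covariances decay polynomially, so condition (11) holds. Let $0<\delta<1$, and let $N_\delta(x)$ be the number of pairs $(n,j)$ with $\rho_n(xc^{(j)})>\delta n$. Then $\sum_n\Pi_n(\delta)=\mathbb EN_\delta(\eta_1)$. Identify the pair $(n,j)$ with the integer interval $[1-j,n-j]$.

Every interval contained in $[1,|x|^{1/\beta}/C]$ is counted. In the other direction, $c_i^2x^2\le\delta/2$ for $i\ge k:=\lceil C_\delta(1+|x|^{1/\beta})\rceil$. A counted interval therefore has more than $\delta n/2$ points in $[0,k)$. This forces $n<2k/\delta$ and leaves at most $n+k$ values of $j$. Thus $1+N_\delta(x)\asymp1+|x|^{2/\beta}$, and (c) follows. ■

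*Proof of Theorem 4* Note that $a_n=1/(nc_n^2)=o(n)$ and $nc_n\to\infty$. Since $2-1/\beta<1$, we may assume that $p<1$. We use standard facts on regular variation [19].

Let $\mathcal I_n:\mathcal L^2(-\infty,1]\to\mathcal L^2[0,1]$ be the operator with kernel $c^\circ_{\lceil ny\rceil-\lceil nz\rceil}/c_n$. On $\{y-z>\delta\}$ this kernel converges to $(y-z)^{-\beta}$ in the Hilbert–Schmidt norm, by the Potter bounds and dominated convergence. By the Schur test and the Karamata theorem, the remaining parts of $\mathcal I_n$ and $\mathcal I$ have operator norms at most $C\delta^{1-\beta}+o(1)$. Hence $\mathcal I$ is compact and $\mathcal I_n\to\mathcal I$ in operator norm. Consequently $w\mapsto f^w$ is continuous from weakly compact balls to $\mathcal L^1$, and

$$\mathcal D_R:=\{f^w:\tfrac12\|w\|_2^2\le R\}=\{I\le R\}$$

is compact.

Consider any sequence of laws $Q=Q_n$ with $H=\mathcal O(a_n)$, and fix $\delta>0$. Put

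$$m_j'=m_jI\{H_j\le\delta\},\qquad m''=m-m',\qquad w_n(z)=nc_nm'_{\lceil nz\rceil}.$$

Then $\mathcal I_nw_n(y)=(c^\circ\star m')_{\lceil ny\rceil}$, and Lemma 1(b) gives

$$\tfrac12\mathbb E_Q\|w_n\|_2^2\le(1+C\delta^\gamma)H/a_n.\tag{22}$$

We claim that, for all $R,\varepsilon>0$,

$$Q\big(\tfrac12\|w_n\|_2^2\le R,\ \|\hat f_n-f^{w_n}\|_1>\varepsilon\big)\to0.\tag{23}$$

As $\sup_j\sum_{t=1}^n|c_{t-j}|\le Cnc_n$, inequality (17) for $c^\circ$ gives $\rho_n(c^\circ\star x)\le Cnc_n^p\sum_j|x_j|^p$ for any finitely supported $x$. The tail assumption gives $|v_j|^p\le C\ell(v_j)$, and Lemma 1(b) gives $|m_j''|^p\le CH_j/\delta$. Also $c_n^pa_n\to0$, because $p\beta>2\beta-1$. Together with Lemma 1(a), (c), these facts show that

$$\mathbb E_Q\,\rho_n(Y-Y'-c^\circ\star m')=o(n),\qquad Y'=c^\circ\star\eta'.\tag{24}$$

Let $U$ be uniform on $[0,1]$ and independent of everything else. For $h\in\mathcal L^2[0,1]$, let $\chi(h)$ be the law of $Y_1'+h(U)$. Let $\chi_n(h)$ be the conditional law of $Y'_{\lceil nU\rceil}+h(U)$ given $Y'$. By equation (19) for $Y$, $d(\chi_n(h),\chi(h))\to0$ in probability for each $h$. Both maps are 1-Lipschitz in $h$, so the convergence is uniform on the compact set $\{\mathcal Iw:\frac12\|w\|_2^2\le R\}$.

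By equations (18) and (24), and since $\mathcal I_n\to\mathcal I$, it follows that $d(\mu[Y],\chi(\mathcal Iw_n))\to0$ in $Q$-probability on the event $\{\frac12\|w_n\|_2^2\le R\}$. Now $\bar f_n=f_1\star\mu[Y]$ and $f^w=f_1\star\chi(\mathcal Iw)$. Continuity of convolution with $f_1$ and compactness give $\|\bar f_n-f^{w_n}\|_1\to0$ in the same sense. Finally apply Lemma 2 with $\mathcal D=\mathcal D_R$, noting that $Q(E_n)\to0$ by equation (5). This proves equation (23).

For the upper bound, let $A$ be closed and $0<R<\inf_AI$. Take $Q=P(\cdot\,|\hat f_n\in A)$. It suffices to consider subsequences along which $H=\mathcal O(a_n)$. The sets $A$ and $\mathcal D_R$ are at positive distance, so equation (23) gives $Q(\frac12\|w_n\|_2^2\le R)\to0$. By equation (22), $R\le(1+C\delta^\gamma)\liminf H/a_n$. Let $\delta\to0$ and $R\uparrow\inf_AI$.

For the lower bound, let $A$ be open and $f^w\in A$. By approximation, we may assume that $w$ is continuous with bounded support. Take $Q=Q_V$ with $V_j=w(j/n)/(nc_n)$ for $j\le n$. By equation (9), $m'=V$ for large $n$, $w_n\to w$ in $\mathcal L^2$, and

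$$H/a_n\to\tfrac12\mathbb E\psi^2(\eta_1)\|w\|_2^2.$$

Equation (23) gives $Q(\hat f_n\in A)\to1$. Apply equation (5), and then let $\mathbb E\psi^2(\eta_1)\to1$. ■

*Proof of Lemma 1* (a) On $O_j$ we have $\theta Tq_j\le q_j(\log q_j-2)\le\Phi(q_j)$. Hence $\mathbb E_Q(\ell(v_j)|\mathcal G_{j+1})\le H_j/\theta$, and we sum over $j$. Every non-zero $v_j$ has $\ell(v_j)>2$, so there are a.s. finitely many of them.

(b) We have $m_j=\int x(\bar q_j-1)\,d\nu$, which is bounded by equation (8). Equation (7) with $R=1$ gives $\int|\bar q_j-1|\,d\nu\le(2H_j)^{1/2}$. By Hölder's inequality and equation (8),

$$\int x^2|\bar q_j-1|\,d\nu\le C\min(1,H_j)^\gamma.$$

Now use equation (7) with $R(x)=x$, together with $\int x^2\,d\nu=1$.

(c) Construct the pairs $(\eta_j,\eta_j')$ for $j=n,n-1,\dots$, taking at each step a maximal coupling of $q_j\nu$ and $\nu$ given the previous pairs. Then $\eta$ has law $Q$ and the $\eta_j'$ are i.i.d. with law $\nu$.

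By Pinsker's inequality, the conditional probability that $\eta_j\ne\eta_j'$ is at most $H_j^{1/2}$. That of $v_j\ne0$ is at most $\min(1,H_j)$, since $q_j\le\Phi(q_j)$ on $O_j$. So $\eta_j-v_j-\eta_j'$ is non-zero with conditional probability at most $2H_j^{1/2}$. Its conditional absolute moment of order $r'$ is bounded by equation (8), and its conditional mean is $m_j$. By Hölder's and Jensen's inequalities, the $e_j$ are therefore martingale differences with $\mathbb E_Qe_j^2\le C(\mathbb E_QH_j)^\gamma$. Orthogonality, concavity and equation (4) give

$$\mathbb E_Q\sum_{t=1}^n(c\star e)_t^2=\sum_js_j\mathbb E_Qe_j^2\le Cn\|c\|^2\Big(\frac{\sum_js_j\mathbb E_QH_j}{n\|c\|^2}\Big)^\gamma\le Cn\|c\|^2(H/n)^\gamma.\qquad■$$

*Proof of Lemma 2* We use a martingale version of Devroye's partition argument [1]. Given $\varepsilon'>0$, choose $M$ with $\int_{|x|>M}g\le\varepsilon'$ for all $g\in\mathcal D$. Choose $h$ with $\|K(\cdot-y)-K\|_1\le\varepsilon'$ for $|y|\le h$. Divide $[-M,M]$ into $\mathcal O(1/b_n)=o(n)$ intervals $A_1,A_2,\dots$ of length at most $hb_n$, and let $A_0$ be its complement. Put

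$$\Delta_n=\sum_{i\ge0}\Big|\mu[X](A_i)-\int_{A_i}\bar f_n\Big|.$$

This is the maximum of $n^{-1}\sum_t\big(G(X_t)-\mathbb E(G(X_t)|\mathcal F_{t-1})\big)$ over the $2^{o(n)}$ functions $G$ equal to $\pm1$ on each cell. By the Azuma–Hoeffding inequality, $E_n=\{\Delta_n>\varepsilon'\}$ has probability at most $2^{o(n)}e^{-n\varepsilon'^2/2}$.

Move the mass which $\mu[X]$ and $\bar f_n$ give to each $A_i$, $i\ge1$, to one point of that interval. This changes each of their convolutions with $K_{b_n}$ by at most $\varepsilon'$ in $\mathcal L^1$. Hence

$$\|\hat f_n-K_{b_n}\star\bar f_n\|_1\le2\varepsilon'+\|K\|_1\Big(\Delta_n+2\int_{A_0}\bar f_n\Big).$$

Moreover, $\int_{A_0}\bar f_n\le\varepsilon'+\|\bar f_n-g\|_1$ and

$$\|K_{b_n}\star\bar f_n-g\|_1\le\|K\|_1\|\bar f_n-g\|_1+\|K_{b_n}\star g-g\|_1.$$

The last term tends to 0 uniformly on $\mathcal D$. It remains to take $\varepsilon'$ small. ■

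*Proof of Lemma 3* Choose a finitely supported $w$ with $\|w\|=1$ and $\sum_{t=1}^n(c\star w)_t^2\ge\lambda_n/2$. With i.i.d. standard normal $Z_u$, put

$$W_j=\lambda_n^{-1/2}\sum_{|u|<n}Z_uw_{j-u},\qquad V_j=W_jI\{|W_j|\le\lambda_n^{-1/4}\}.$$

Then $\mathbb E\|W\|^2\le2n/\lambda_n$ and $\mathbb EW_j^2\le1/\lambda_n$. For $1\le t\le n$, the variable $(c\star W)_t$ is normal with variance at least $1/2$. Furthermore,

$$\mathbb E\sum_{t=1}^n\big(c\star(W-V)\big)_t^2\le\lambda_n\cdot\lambda_n^{1/2}\sum_j\mathbb EW_j^4\le6n\lambda_n^{-1/2}.$$

If $|(c\star V)_t|\le\delta$, then either $|(c\star W)_t|\le2\delta$ or $|(c\star(W-V))_t|>\delta$. The expected fraction of such $t$ is thus at most $4\delta/\sqrt\pi+6\lambda_n^{-1/2}\delta^{-2}$, which is below $3\delta$ for large $n$.

By Markov's inequality, the second and third requirements of the lemma fail with probabilities at most $1/4$ and $1/2$. So some realization satisfies all three. Terms with $j>n$ play no role and may be set to 0. ■

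*Proof of Lemma 4* We first construct many outlier patterns with disjoint supports which jointly affect most observations. Choose an outlier pattern $v\neq0$ with $D:=\rho_n(c\star v)\ge\alpha_n\ell(v)/2$. Fix a large $k$, assume that $\alpha_n\ge k^2$, and put $N=\lceil kn/D\rceil$. As $D\le n$,

$$N\ell(v)\le4kn/\alpha_n.\tag{25}$$

Let $U_1,\dots,U_N$ be independent and uniform on $\{1-n,\dots,n\}$. Write the translate $(v_{j-U_i})_j$ as $v^i+u^i$, where $u^i$ consists of those terms which lie in the support of an earlier translate. The $v^i$ have disjoint supports.

All translates together occupy at most $N\ell(v)/2$ sites. By equation (25), a given term of the $i$th translate therefore goes to $u^i$ with probability at most $k/\alpha_n$. Each $u^i$ is itself an outlier pattern, so the definition of $\alpha_n$ gives

$$\mathbb E\sum_i\rho_n(c\star u^i)\le\alpha_n\,\mathbb E\sum_i\ell(u^i)\le kN\ell(v)\le4n.\tag{26}$$

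Let $w_t=\min(1,(c\star v)_t^2)I\{1\le t\le n\}$. Then

$$S_t:=\sum_i\min\big(1,(c\star v^i)_t^2\big)\ge\frac12\sum_iw_{t-U_i}-\sum_i\min\big(1,(c\star u^i)_t^2\big).$$

For $1\le t\le n$, the sum $\sum_iw_{t-U_i}$ has mean $ND/(2n)\ge k/2$ and variance not exceeding its mean. So it is below $k/4$ with probability at most $8/k$. By equation (26), the last sum in the display exceeds $k/16$ for an expected fraction at most $64/k$ of these $t$. We can therefore fix $U_1,\dots,U_N$ so that

$$\#\{1\le t\le n:S_t<k/16\}\le72n/k.\tag{27}$$

We now plant the patterns. Suppose that $x=v_j^i\ne0$. Draw $\eta_j^+$ from $\nu$ conditioned on $\{|\eta|\ge|x|\}$, and $\eta_j^-$ from $\nu$ conditioned on $\{|\eta|\le2\}$. Then $G_j=(\eta_j^+-\eta_j^-)/2$ satisfies $|G_j|\ge|x|/4$. Given these variables, draw a random sign $\xi_j$ with mean $x/(8G_j)\in[-1/2,1/2]$. Do this independently for all such $j$. With independent symmetric signs $\sigma_1,\dots,\sigma_N$, set

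$$\eta_j=\tfrac12(\eta_j^++\eta_j^-)+\sigma_i\xi_jG_j\in\{\eta_j^+,\eta_j^-\}.$$

The other innovations are independent with law $\nu$. Call the resulting law $Q$.

Given $\sigma_1,\dots,\sigma_N$, the innovations are independent. Each modified one has a density with respect to $\nu$ bounded by $\max(e^{T(x)},4/3)=e^{\ell(x)}$. By equation (25),

$$Q\le e^{4kn/\alpha_n}P.\tag{28}$$

Next condition on all $\eta_j^\pm$ and on the unmodified innovations. Then $X_t$ is a constant plus the sum of the independent variables $\sigma_iW_i$, where

$$W_i=\sum_{j:\,v_j^i\ne0}c_{t-j}\xi_jG_j,\qquad\mathbb EW_i=(c\star v^i)_t/8.$$

Each $\xi_j$ has kurtosis at most $7/3$, which implies $\mathbb EW_i^4\le24(\mathbb EW_i^2)^2$. By the Paley–Zygmund inequality, $W_i^2\ge(\mathbb EW_i)^2/2$ with probability at least $1/96$. Given $W_i$, the difference between $\sigma_iW_i$ and an independent copy is at least $|W_i|$ in absolute value with probability at least $1/2$.

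Esseen's inequality [20] states that, for independent $Z_i$ with independent copies $Z_i'$ and an absolute constant $C$,

$$\sup_yP\Big(y\le\sum_iZ_i\le y+1\Big)\le C\Big(\sum_i\mathbb E\min\big(1,(Z_i-Z_i')^2\big)\Big)^{-1/2}.$$

Applied to $Z_i=\sigma_iW_i$, it yields $Q(|X_t|\le M)\le C(M+1)S_t^{-1/2}$. By equation (27), the $Q$-expected fraction of $t$ with $|X_t|\le M$ is at most $72/k+C(M+1)k^{-1/2}$. This is below $\delta/2$ for large $k$. The event of the lemma then has $Q$-probability at least $1/2$, and equation (28) completes the proof. ■
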